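\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\numberwithin{equation}{section}

\begin{document}

\centerline{\Large Adaptive versus static glue periods}
\centerline{\Large in polling systems with retrials}
\vspace{0.4cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a polling system with retrials and glue periods, a customer can only claim service during a reservation window that precedes the visit to its station. We study how to choose these windows when the server cannot see the orbits. The system is cyclic and gated, with $N$ stations, Poisson arrivals, exponential retrials, service and switchover times of finite variance, and load $1/2\le\rho<1$.

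For adaptively chosen glue periods, we determine the achievable mean waiting times up to an absolute constant. Every finite achievable vector lies in an explicit convex set, and every point of that set is attained, within a factor $60$ at each station, by a policy that only reads a clock. For static, i.e., independent and identically distributed glue periods, we determine the order of the loss. In the worst case, the best static weighted sum of mean waiting times exceeds the best adaptive one by a factor of order $L/\log L$, where $L=1+\min\{N,\log_2\frac1{1-\rho}\}$. Constant glue periods attain this bound.
\end{abstract}

\section{Introduction}

This paper is concerned with the control of a single server that serves several customer types by reservation. We have two aims: (i) to find out which mean waiting times can be achieved when the reservation windows may be chosen while the system runs, and (ii) to find out how much is lost when their distributions are fixed in advance. We first recall the model and the earlier work, and then describe the results.

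In a polling system one server attends a number of stations in turn; see \cite{Boon,BorstBoxma} for surveys. In a retrial queue a customer who cannot be admitted joins an orbit and tries again later \cite{Falin}. Optical switches have both features, since a packet that has to wait circulates in a fiber loop. Boxma and Resing \cite{BR} added a third feature, the glue period. This is a window just before the visit to a station, and only customers who arrive or retry in that window are served in the visit. A short window catches few customers, whereas a long one delays all stations.

For constant glue periods, Abidini, Boxma and Resing \cite{ABR} obtained the joint queue length distribution and optimized the glue period of a single station. Kim and Kim \cite{KK} found the waiting time transform, and Abidini, Dorsman and Resing \cite{ADR} the heavy-traffic limit. Our starting point is the paper of Abidini, Boxma, Kim, Kim and Resing \cite{ABKKR}. They allow i.i.d.\ glue periods, derive a pseudo conservation law, and use it to approximate the individual mean waiting times. They then minimize a weighted sum of these approximations for a given total glue time per cycle, and they close by asking more generally how reservation periods should be chosen. We are not aware of any earlier guarantee for the exact cost of a choice of glue periods, relative to adaptive choices.

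More is known when the server can see its customers. The achievable mean waiting times of the multiclass $M/G/1$ queue are described by conservation laws \cite{CM,FG}. Bertsimas and Ni\~no-Mora \cite{BNM} derived lower bounds of this type for systems with switchover times, using work decompositions in the spirit of \cite{Boxma89}. Levy \cite{Levy} proposed to give priorities by serving each customer with a fixed probability per visit, which is close to what a constant glue period does \cite{ABR}. Hu, Dong and Perry \cite{HDP} proved that the related binomial-exhaustive policies are asymptotically optimal when switchover times grow large. In our setting the orbits are hidden, and the server must spend idle time to find its customers.

We obtain the following results for every load $1/2\le\rho<1$. None of the constants depends on the number of stations, the load, the rates or the distributions. Call a policy \emph{blind} if it does not observe the orbits.
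\begin{itemize}
\item Under a blind policy, finite mean waiting times $W_i$ and the retrial rates $\nu_i$ satisfy
\[
\sum_{i=1}^N\frac1{1+\nu_iW_i}\le1-\rho .
\]
Once switchovers are accounted for, this inequality and two classical types of constraint describe the achievable region up to a factor $60$ (Theorems \ref{thm:nec} and \ref{thm:clock}). The policy that achieves this only reads a clock. It follows that the optimal weighted cost has a closed form up to a constant factor. It also follows that observing the orbits gains at most a constant factor, after allowing one extra waiting customer per station.
\item For constant glue periods we estimate each individual mean waiting time from both sides, up to absolute constants. The lower bound holds for all i.i.d.\ glue periods (Theorem \ref{thm:static}). The estimate shows that, for strongly asymmetric parameters, the approximation of \cite{ABKKR} can be off by a factor of order $1/(1-\rho)$ in either direction.
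\item The worst-case ratio between the best cost with i.i.d.\ glue periods and the best cost of a blind policy has order $L/\log L$, where $L=1+\min\{N,\log_2\frac1{1-\rho}\}$ (Theorem \ref{thm:gap}). So no choice of glue period distributions has a uniform guarantee, but the loss of well-chosen constant glue periods grows very slowly with the load.
\end{itemize}

Section \ref{sec:model} describes the model and the classes of policies. Section \ref{sec:adaptive} treats adaptive glue periods. Section \ref{sec:static} treats static glue periods and compares the two. Section \ref{sec:further} mentions open problems, and the appendix proves an estimate used in Section \ref{sec:static}.

\section{The model}\label{sec:model}

Apart from the way glue periods are chosen, the model is that of \cite{ABKKR}. One server attends stations $1,\ldots,N$ in cyclic order. Type-$i$ customers arrive at station $i$ in a Poisson stream of rate $\lambda_i>0$ and have service times distributed as $B_i$, with $\E[B_i]>0$. The switchover time out of station $i$ is distributed as $S_i$. These times have finite second moments, and the usual independence assumptions hold.

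At station $i$ the server first holds a glue period. Type-$i$ customers who arrive or retry in this period become glued. Those who arrive at any other time join orbit $i$, from which each of them retries at rate $\nu_i\in(0,\infty)$. After the glue period the server serves exactly the glued customers, in an order that does not depend on their service times, and then switches. The system is empty at time $T_0=0$. Cycle $n\ge0$ starts at time $T_n$ with a glue period of station $1$, and has length $C_n=T_{n+1}-T_n$.

Put $\rho_i=\lambda_i\E[B_i]$, $\rho_A=\sum_{i\in A}\rho_i$, $\rho=\sum_i\rho_i$, and
\[
s=\sum_i\E[S_i],\qquad \sigma^2=\sum_i\Var S_i,\qquad
R_0=\frac12\sum_i\lambda_i\E[B_i^2],\qquad R(C)=R_0+\frac{\sigma^2}{2C}.
\]
\emph{Throughout the paper we assume that $s>0$ and $1/2\le\rho<1$.} We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

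A \emph{policy} ends each glue period at a stopping time; length zero is allowed. It may use private randomization and everything that has happened so far, but it learns service and switchover times only as they elapse. We distinguish three subclasses.
\begin{itemize}
\item A \emph{blind} policy only uses the history $\cF_t$ generated by its randomization, the activities of the server, and the epochs at which customers become glued.
\item A \emph{clock} policy makes the length of each glue period a deterministic function of its starting epoch and the starting epochs of the earlier glue periods.
\item A \emph{static} policy draws all glue periods independently of each other and of the rest of the model. Those of station $i$ are distributed as $G_i$, with $\P(G_i>0)>0$ and $\E[G_i^2]<\infty$. These are the policies of \cite{ABKKR}.
\end{itemize}
Clock policies and static policies are blind.

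Let $I_i(t)$ be the indicator of a glue period of station $i$. Let $X_i(t)$ be the size of orbit $i$, and $Q_i(t)$ the number of waiting type-$i$ customers, in orbit or glued. We define the mean waiting time by
\[
W_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\int_0^T\E[Q_i(t)]\,dt .
\]
By Little's law this is the usual quantity when the system is regenerative, but we do not require that. For weights $c_i>0$, the cost of a policy is $\sum_ic_iW_i$, and $\OPT$ is the infimum of the cost over all blind policies.

We need one classical fact. For an ordering $\omega$ of the stations, with $A$ the set of stations that precede $i$, put
\[
v_i^\omega=\frac1{(1-\rho_A)(1-\rho_A-\rho_i)} .
\]
The set function $\rho_A/(1-\rho_A)$ is nondecreasing and supermodular, and its increments along $\omega$ are $\rho_iv^\omega_i$. The greedy theorem \cite{Edmonds,Shapley} therefore gives
\begin{equation}\label{eq:greedy}
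\sum_{i\in A}\rho_ix_i\ge\frac{\rho_A}{1-\rho_A}\ \text{ for all }A
\quad\Longleftrightarrow\quad
x\ge\sum_\omega\psi_\omega v^\omega\ \text{ for some probability vector }\psi .
\end{equation}
It also shows that $\sum_ic_iv_i^\omega$ is smallest when $\omega$ lists the stations by decreasing $c_i/\rho_i$.

\section{The polling system with retrials and adaptive glue periods}\label{sec:adaptive}

We first determine what a blind server knows about the orbits. We then derive constraints on the mean waiting times, and construct a clock policy that meets them up to a constant factor.

\subsection{Orbit size analysis}

Define continuous processes $y_i$ and $M_i$ by $y_i(0)=0$ and
\[
y_i'(t)=1-I_i(t)-\nu_iI_i(t)y_i(t),\qquad M_i(t)=t-y_i(t).
\]
Then $M_i'=(1+\nu_iy_i)I_i$ and $0\le M_i(t)\le t$. One may think of $M_i(t)$ as the amount of arrival time that station $i$ has collected by time $t$.

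\begin{prop}\label{prop:poisson}
Under a blind policy, and conditionally on $\cF_t$, the orbit sizes $X_i(t)$ are independent and Poisson with means $\lambda_iy_i(t)$. The same holds at the start of every glue period, service and switchover.
\end{prop}

\begin{proof}
Suppose that the statement holds at the start of some period. If the period is a service or a switchover, its length is independent of the orbits and of the arrivals, and nothing else is observed. After $u$ time units, orbit $j$ has gained an independent Poisson number of customers with mean $\lambda_ju$.

Now let it be a glue period of station $i$, starting with $y_i=y$. By the marking theorem, the next retrial epochs of the customers in orbit $i$ form a Poisson process with intensity $\lambda_iy\nu_ie^{-\nu_iu}$, $u>0$. This process is independent of the new arrivals and of the other orbits. The server watches it, together with the arrivals at station $i$, up to a stopping time $G$. The customers left in orbit $i$ correspond to the points after $G$. By the strong Markov property their number is conditionally Poisson with mean $\lambda_iye^{-\nu_iG}$. The other orbits grow as before.

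Both arguments also apply to a period stopped at time $t$. Since $s>0$, only finitely many periods start in a finite time, and induction completes the proof.
\end{proof}

Suppose that the length $g$ of a glue period of station $i$ is known at its start. Then so is the increase $m=(1-e^{-\nu_ig})y+g$ of $M_i$, and the number of glued customers is conditionally Poisson with mean $\lambda_im$. This has two consequences, both conditional on the history at the start of the glue period:
\begin{align}
&\text{the visit has mean length $\rho_im$ and variance $\lambda_i\E[B_i^2]m$;}\label{eq:visit}\\
&\text{these customers wait, once glued, at most $\lambda_im(g+\rho_im/2)$ in total on average.}\label{eq:glued}
\end{align}
Moreover $\{t<T_n\}\in\cF_t$, so Proposition \ref{prop:poisson} gives
\begin{equation}\label{eq:orbit}
\E\int_0^{T_n}X_i(t)\,dt=\lambda_i\,\E\int_0^{T_n}y_i(t)\,dt .
\end{equation}

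\subsection{Constraints on the mean waiting times}

Let $\cP$ be the set of $w\in(0,\infty)^N$ for which there is a number $C>0$ such that
\begin{align}
C&\le8w_i\qquad\text{for all }i,\label{eq:P1}\\
\frac sC+\sum_{i=1}^N\frac1{1+\nu_iw_i}&\le1-\rho,\label{eq:P2}\\
\sum_{i\in A}\rho_iw_i&\ge\frac{\rho_AR(C)}{1-\rho_A}\qquad\text{for all }A\subseteq\{1,\ldots,N\}.\label{eq:P3}
\end{align}
The set $\cP$ is convex, and $C$ plays the role of the mean cycle length. Constraints of the types \eqref{eq:P1} and \eqref{eq:P3} are familiar from ordinary polling systems, cf.\ \cite{BNM,Boxma89}; we prove them below because our policies need not be stationary. The retrials enter only through \eqref{eq:P2}. Note that \eqref{eq:P2}, and \eqref{eq:P3} with $A=\{i\}$, imply
\begin{equation}\label{eq:simple}
\nu_iw_i\ge1,\qquad w_i\ge R(C).
\end{equation}

\begin{thm}\label{thm:nec}
Let $1/2\le\rho<1$, and consider a policy under which all $W_i$ are finite. Then $(W_i+1/\lambda_i)_{i\le N}\in\cP$. If the policy is blind, then $(W_i)_{i\le N}\in\cP$.
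\end{thm}

\begin{proof}
Assign each customer its service time on arrival, without revealing it to the policy. Let $V_A(t)$ be the amount of work of the types in $A$, and put $R_A=\frac12\sum_{j\in A}\lambda_j\E[B_j^2]$. Counting waiting work and work in service separately gives
\begin{equation}\label{eq:work}
\limsup_{T\to\infty}\frac1T\int_0^T\E[V_A(t)]\,dt\le\sum_{j\in A}\rho_jW_j+R_A .
\end{equation}
Hence there is a sequence of times $T\to\infty$ along which the mean total work, and so each $\E[Q_j(T)]$, is bounded. Write $\langle Z\rangle=T^{-1}\E\int_0^TZ(t)\,dt$, and let $n(T)$ be the number of cycles started by time $T$. Since $s>0$, we have $\E[n(T)]=O(T)$. Passing to a subsequence, we may assume that $\langle I_i\rangle\to f_i$ and $\E[n(T)]/T\to r$. All limits below are along this subsequence.

Type-$j$ services start at asymptotic mean rate $\lambda_j$, and switchovers out of station $j$ at rate $r$. The length of such an activity is independent of the event that it starts by time $T$. If we truncate all lengths at $K$, then at most $K$ units of these activities fall after $T$. Wald's identity, followed by $K\to\infty$, yields
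\begin{equation}\label{eq:budget}
\rho+rs+\sum_if_i\le1 .
\end{equation}
In particular $f_i\le1/2$.

\emph{Cycle length.} The time in $[0,T]$ outside the glue periods of station $i$ consists of at most $n(T)+1$ intervals. Over such an interval of length $u$, the integral of $y_i$ is at least $u^2/2$. For a blind policy, Proposition \ref{prop:poisson} and the Cauchy--Schwarz inequality give $2rW_i\ge(1-f_i)^2$.

For a general policy, suppose that $k$ type-$i$ customers arrive in such an interval. The numbers of waiting type-$i$ customers that they find add up to at least $k(k-1)/2$. The sum of these numbers over all type-$i$ arrivals in $[0,T]$ has mean $\lambda_iT\langle Q_i\rangle$, and the sum of the $k$'s has mean $\lambda_iT\langle1-I_i\rangle$. Cauchy--Schwarz now gives $r(2W_i+1/\lambda_i)\ge(1-f_i)^2$. In both cases $r>0$, and the vector in question satisfies \eqref{eq:P1} with $C=1/r$.

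\emph{Glue time.} For a blind policy, take $Z=y_i$, any $\delta>0$, and $H=\log(1+y_i/\delta)$. For a general policy, take $Z=X_i/\lambda_i$, $\delta=1/\lambda_i$, and $H=\sum_{k=1}^{X_i}1/k$. In both cases $Z$ has drift $1-I_i-\nu_iI_iZ$, and $H$ has drift at least $(1-I_i)/(Z+\delta)-\nu_iI_i$. Since $\E[Z(T)]$ and $\E[H(T)]$ are bounded,
\[
\langle I_iZ\rangle\to\frac{1-f_i}{\nu_i},\qquad
\limsup\Big\langle\frac{1-I_i}{Z+\delta}\Big\rangle\le\nu_if_i .
\]
Also $\limsup\langle Z\rangle\le W_i$. The inequality
$\langle1-I_i\rangle^2\le\langle(1-I_i)/(Z+\delta)\rangle\,\langle(1-I_i)(Z+\delta)\rangle$
therefore leads to
\[
(1-f_i)^2\le\nu_if_i\Big(W_i+\delta-\frac{1-f_i}{\nu_i}\Big),
\qquad\text{that is,}\qquad f_i\ge\frac1{1+\nu_i(W_i+\delta)} .
\]
Substituting this in \eqref{eq:budget}, with $\delta\downarrow0$ in the blind case, gives \eqref{eq:P2}.

\emph{Work.} Write $V=V_A$, and let $J(t)$ indicate that no customer of a type in $A$ is in service. Let $\phi(0)=0$ and $\phi'(v)=v\wedge K$. For $v,b\ge0$,
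\[
\phi(v+b)-\phi(v)\ge(v\wedge K)b+\tfrac12b^2\,\mathbf 1\{v\le K/2,\ b\le K/2\}.
\]
The input to $V$ is compound Poisson, so
\[
\frac{\E[\phi(V(T))]}T\ge-(1-\rho_A)\langle V\rangle+\langle J\,(V\wedge K)\rangle
+\Big(1-\frac{2\langle V\rangle}K\Big)\sum_{j\in A}\frac{\lambda_j}2\E[B_j^2;B_j\le K/2].
\]
The left-hand side tends to zero.

Consider a switchover, or a service of a type outside $A$, and let $\Theta$ be its length. After $u$ time units of it, $V$ is at least the work $Y(u)$ of the types in $A$ that has arrived since it began. The process $Y$ is independent of $\Theta$. So the activity contributes in expectation at least $\E\int_0^{\Theta\wedge K}(Y(u)\wedge K)\,du$ to the integral of $J(V\wedge K)$, and at most $K^2$ is lost at time $T$. As $K\to\infty$ this contribution tends to $\rho_A\E[\Theta^2]/2$. Letting $T\to\infty$ and then $K\to\infty$, and using \eqref{eq:work}, we obtain
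\[
(1-\rho_A)\Big(\sum_{j\in A}\rho_jW_j+R_A\Big)\ge R_A+\rho_A\Big(R_0-R_A+\frac r2\sum_j\E[S_j^2]\Big).
\]
The terms with $R_A$ cancel, and \eqref{eq:P3} follows.
\end{proof}

\subsection{A clock policy}

Fix $w\in\cP$ and a corresponding $C$. By \eqref{eq:greedy} there is a probability vector $\psi$ with $w\ge R(C)\sum_\omega\psi_\omega v^\omega$. Put
\[
\hat C=2C,\qquad\Delta=\hat C-s,\qquad h_i=3w_i,\qquad
\kappa_i=\frac1{1+\nu_ih_i},\qquad\hat\rho_i=\rho_i+\kappa_i .
\]
Since $\nu_iw_i\ge1$, we have $2\kappa_i\le1/(1+\nu_iw_i)$, and \eqref{eq:P2} gives
\begin{equation}\label{eq:slack}
\frac s{\hat C}+\sum_i\kappa_i\le\frac{1-\rho}2 .
\end{equation}

The policy deliberately leaves a stock of customers in orbit. As long as $y_i\ge h_i$, a unit increase of $M_i$ costs at most $\kappa_i$ units of glue time and, on average, $\rho_i$ units of service time. The search for customers thus acts as a small extra load. A budget $\Delta$ per cycle is then divided according to priorities. The use of a target cycle length is reminiscent of timed-token protocols \cite{SJ}.

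Let $g_{i,n}$ be the length of the glue period of station $i$ in cycle $n$, and $m_{i,n}$ the increase of $M_i$ in it. The policy is as follows.
\begin{enumerate}
\item For each $\omega$ with $\psi_\omega>0$, keep one counter per station, initially zero. At time $T_n$, $n\ge1$, add $C_{n-1}$ to every counter. Go through the stations in the order $\omega$. From the counter of station $i$, withdraw the largest available amount $d^\omega_{i,n}$ that keeps the running total of $\hat\rho_jd^\omega_{j,n}$ at most $\Delta$. Let $\ell^\omega_{i,n}$ be what remains. Put $d_{i,n}=\sum_\omega\psi_\omega d^\omega_{i,n}$ and $\ell_{i,n}=\sum_\omega\psi_\omega\ell^\omega_{i,n}$. For $n=0$ all these are zero.
\item In cycle $n$, end the glue period of station $i<N$ as soon as
\begin{equation}\label{eq:target}
M_i(t)\ge T_n-\ell_{i,n}-h_i .
\end{equation}
\item End the glue period of station $N$ when $\sum_{j=1}^N(g_{j,n}+\rho_jm_{j,n})=\Delta$.
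\end{enumerate}
Since $M_i$ evolves deterministically during a glue period, this is a clock policy.

\begin{thm}\label{thm:clock}
Let $1/2\le\rho<1$ and $w\in\cP$. The above policy is well defined and has $W_i\le60\,w_i$ for all $i$.
\end{thm}

\begin{proof}
\emph{Step 1: the targets are met.} We show by induction on $n$ that \eqref{eq:target} holds at the end of the glue period of every station, including station $N$. The right-hand side of \eqref{eq:target} equals $\sum_{k\le n}d_{i,k}-h_i$. So when the glue period starts, $M_i$ falls short of it by at most $d_{i,n}$. While it falls short, $y_i(t)=t-M_i(t)\ge h_i$, and hence $M_i'\ge1/\kappa_i$. Reaching the target therefore adds at most $\hat\rho_id_{i,n}$ to $g_{i,n}+\rho_im_{i,n}$. Since $\sum_i\hat\rho_id_{i,n}\le\Delta$, at least $\hat\rho_Nd_{N,n}$ of the budget is left for station $N$. Thus rule 3 is well defined, and station $N$ also reaches its target.

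\emph{Step 2: cycle lengths.} By rule 3 and \eqref{eq:visit}, $C_n=\hat C+\xi_n$, where the $\xi_n$ are martingale differences and
$\E[\xi_n^2]=\sigma^2+\sum_i\lambda_i\E[B_i^2]\E[m_{i,n}]$.
Since $\sum_{k<n}m_{i,k}\le T_n$ and $\E[T_n]=n\hat C$,
\begin{equation}\label{eq:var}
\sum_{k<n}\E[\xi_k^2]\le2n\hat CR(\hat C)\le2n\hat CR(C).
\end{equation}

\emph{Step 3: the counters.} Let $a^*=\Delta/\hat C$. For $0\le a<a^*$ define $U_0(a)=0$ and $U_{k+1}(a)=(U_k(a)+aC_k-\Delta)^+$. We bound its mean by Kingman's argument \cite{Kingman}. Put $\delta=\hat C(a^*-a)$ and $Y_k=(U_k+a\xi_k-\delta)^-$. Then $U_{k+1}-Y_k=U_k+a\xi_k-\delta$ and $U_{k+1}Y_k=0$. Taking means gives $\sum_{k<n}\E[Y_k]\ge n\delta$, so that $\sum_{k<n}\E[Y_k^2]\ge n\delta^2$. Squaring and summing gives
\[
2\delta\sum_{k<n}\E[U_k]\le n\delta^2-\sum_{k<n}\E[Y_k^2]+a^2\sum_{k<n}\E[\xi_k^2].
\]
Together with \eqref{eq:var} this yields
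\begin{equation}\label{eq:kingman}
\frac1n\sum_{k<n}\E[U_k(a)]\le\frac{R(C)}{a^*-a}.
\end{equation}

Fix $\omega$ and $i$, and let $A$ be the set of predecessors of $i$. Put $a_-=\sum_{j\in A}\hat\rho_j$ and $a_+=a_-+\hat\rho_i$. By \eqref{eq:slack},
\[
a^*-a_-\ge\tfrac12(1-\rho_A),\qquad a^*-a_+\ge\tfrac12(1-\rho_A-\rho_i).
\]
By rule 1, $\sum_{j\in A}\hat\rho_j\ell^\omega_{j,k}=U_k(a_-)$, and the same holds for $A\cup\{i\}$ and $a_+$. The function $U_k(\cdot)$ is a maximum of affine functions, so it is convex. With $a'=(a_++a^*)/2$ we get
\[
\ell^\omega_{i,k}=\frac{U_k(a_+)-U_k(a_-)}{a_+-a_-}\le\frac{U_k(a')}{a'-a_-}\le\frac{2U_k(a')}{a^*-a_-}.
\]
By \eqref{eq:kingman}, the average of $\E[\ell^\omega_{i,k}]$ over $k<n$ is at most $16R(C)v_i^\omega$. Hence
\begin{equation}\label{eq:counter}
\frac1n\sum_{k<n}\E[\ell_{i,k}]\le16w_i .
\end{equation}

\emph{Step 4: waiting times.} By Step 1, during cycle $k$ we have
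\[
y_i(t)\le(t-T_k)+C_{k-1}+\ell_{i,k-1}+h_i,
\]
where quantities with index $-1$ are zero. We integrate over the first $n$ cycles, and use that $C_k$ has conditional mean $\hat C$. By \eqref{eq:var} and \eqref{eq:counter},
\[
\frac1{n\hat C}\,\E\int_0^{T_n}y_i(t)\,dt\le\frac{\hat C}2+R(C)+\hat C+16w_i+3w_i .
\]
By \eqref{eq:glued} and rule 3, the mean total waiting of glued type-$i$ customers in these cycles is at most $\lambda_i\Delta\,\E[M_i(T_n)]\le\lambda_in\hat C^2$. Now use \eqref{eq:orbit}, $\hat C\le16w_i$ and $R(C)\le w_i$ to obtain
\[
\frac1{\lambda_in\hat C}\,\E\int_0^{T_n}Q_i(t)\,dt\le\tfrac52\hat C+R(C)+19w_i\le60w_i .
\]

Finally, fix $\epsilon>0$ and take $n=\lceil(1+\epsilon)T/\hat C\rceil$. Since $m_{i,k}\le\Delta/\rho_i$, the conditional second moment of $C_k$ is bounded by some $K$. So for $\theta>0$ the conditional mean of $e^{-\theta C_k}$ is at most $e^{-\theta\hat C+\theta^2K/2}$. Choosing $\theta$ small shows that $\P(T_n<T)$ decays exponentially in $T$. The second moment of $\int_0^TQ_i(t)\,dt$ is $O(T^4)$, so this event contributes $o(1)$ to its mean. Hence $W_i\le60(1+\epsilon)w_i$, and we let $\epsilon\downarrow0$.
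\end{proof}

\subsection{The optimal cost}

Order the stations by decreasing $c_i/\rho_i$, let $v$ be the corresponding vector $v^\omega$, and put $c=\sum_ic_i$ and $\Lambda=\sum_ic_iv_i$. Define
\[
\Phi=\frac{cs}{1-\rho}+\frac1{1-\rho}\Big(\sum_{i=1}^N\sqrt{c_i/\nu_i}\Big)^2+R_0\Lambda+\sigma\sqrt{c\Lambda}.
\]
The four terms are due to switching, to the search for customers in orbit, to queueing, and to the variability of the switchover times.

\begin{cor}
Let $1/2\le\rho<1$.
\begin{itemize}
\item[(i)] $\Phi/15\le\OPT\le120\,\Phi$, and an explicit clock policy attains the upper bound.
\item[(ii)] Let $W_i'$ be the mean waiting times, assumed finite, of any policy, which may observe the orbits. Then some clock policy has $W_i\le60(W'_i+1/\lambda_i)$ for all $i$.
\end{itemize}
\end{cor}

\begin{proof}
Part (ii) combines Theorems \ref{thm:nec} and \ref{thm:clock}. For (i), let $w\in\cP$ and $F=\sum_ic_iw_i$. By \eqref{eq:P1} and \eqref{eq:P2}, $8F\ge cC\ge cs/(1-\rho)$. By \eqref{eq:P2} and \eqref{eq:simple}, $\sum_i1/(\nu_iw_i)\le2(1-\rho)$, so the second term of $\Phi$ is at most $2F$ by Cauchy--Schwarz. By \eqref{eq:P3} and \eqref{eq:greedy}, $F\ge R(C)\Lambda\ge R_0\Lambda$. Finally $F^2\ge\frac{cC}8\cdot\frac{\sigma^2\Lambda}{2C}$, so the last term is at most $4F$. Thus $\Phi\le15F$, and Theorem \ref{thm:nec} gives the lower bound.

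For the upper bound take
\[
C=\frac{2s}{1-\rho}+\sigma\sqrt{\Lambda/c},\qquad
w_i=\frac C8+R(C)v_i+\frac{2\sum_j\sqrt{c_j/\nu_j}}{(1-\rho)\sqrt{c_i\nu_i}} .
\]
Then \eqref{eq:P1}--\eqref{eq:P3} hold and $\sum_ic_iw_i\le2\Phi$. Now apply Theorem \ref{thm:clock}.
\end{proof}

\section{The polling system with retrials and static glue periods}\label{sec:static}

The pseudo conservation law of \cite{ABKKR} determines the single sum $\sum_i\rho_iW_i$. To compare static and adaptive policies for general weights, we need each $W_i$ separately, with an error that is uniform in all parameters. We first derive such an estimate, and then use it to optimize.

\subsection{Estimates of the mean waiting times}

For a static policy put
\[
g_i=\E[G_i],\qquad q_i=\E[e^{-\nu_iG_i}],\qquad p_i=1-q_i,\qquad
C=\frac{s+\sum_ig_i}{1-\rho},\qquad t_i=\frac C{p_i}.
\]
So $C$ is the mean cycle length, and $t_i$ is the time scale on which orbit $i$ is emptied. Define
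\[
D(x)=1-\rho+\sum_{j=1}^N\rho_j\frac{xt_j}{1+xt_j},\qquad
J_i=\int_0^{1/t_i}\frac{dx}{D(x)^2},
\]
and, for $|z|\le1$,
\[
\alpha_j(z)=\rho_j\frac{p_j(1-z)}{1-q_jz},\qquad\Pi(z)=\prod_{j=1}^N(1+\alpha_j(z)).
\]
The following estimate is proved in the appendix.

\begin{lem}\label{lem:fourier}
Let $z=e^{\mathrm i\theta}$ with $0<\theta\le\pi$. Then $\operatorname{Re}\alpha_j(z)\ge0$, $|\alpha_j(z)|\le2\rho_j$, and
\[
|1-q_jz|\asymp p_j+\theta,\qquad|1-z\Pi(z)|\asymp\theta\,D(\theta/C).
\]
\end{lem}

\begin{thm}\label{thm:static}
Let $1/2\le\rho<1$. Under every static policy,
\[
W_i\gtrsim t_i\big(1+R(C)J_i\big),\qquad i=1,\ldots,N.
\]
If all glue periods are constant, then $W_i\asymp t_i(1+R(C)J_i)$.
\end{thm}

\begin{proof}
As in the descendant set approach \cite{KLS}, we follow the effect of a single disturbance on all later cycles. We then estimate its total effect by Parseval's identity.

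\emph{Step 1: a linear recursion.} Let $\tau_{i,n}$ be the start of the glue period $G_{i,n}$ of station $i$ in cycle $n$, with $\tau_{N+1,n}=\tau_{1,n+1}$. Put $y_{i,n}=y_i(\tau_{i,n})$, and let $m_{i,n}$ be the increase of $M_i$ in this glue period. Then
\begin{equation}\label{eq:linear}
\begin{aligned}
y_{i,n}&=\tau_{i,n}-\sum_{l<n}m_{i,l},\qquad m_{i,n}=p_iy_{i,n}+g_i+\zeta_{i,n},\\
\tau_{i+1,n}&=\tau_{i,n}+g_i+\E[S_i]+\rho_im_{i,n}+\zeta'_{i,n}+\xi_{i,n}.
\end{aligned}
\end{equation}
Here $\zeta'_{i,n}=G_{i,n}-g_i$ and $\zeta_{i,n}=(q_i-e^{-\nu_iG_{i,n}})y_{i,n}+\zeta'_{i,n}$ have mean zero given the history before $G_{i,n}$ is drawn. They vanish for constant glue periods. The term $\xi_{i,n}$ is the centered length of the visit plus the switchover, and has mean zero given the history including $G_{i,n}$. All these variables are square integrable, by induction. Hence the $\xi$'s are orthogonal to each other and to all $\zeta$'s and $\zeta'$'s. By \eqref{eq:visit},
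\[
\Var\xi_{i,n}=\lambda_i\E[B_i^2]\E[m_{i,n}]+\Var S_i .
\]

\emph{Step 2: means.} For $n\ge1$,
\[
\E[y_{i,n}]=q_i\E[y_{i,n-1}]+\big(\E[\tau_{i,n}-\tau_{i,n-1}]-g_i\big).
\]
The right-hand side is an affine function of the $N$ preceding means, with nonnegative coefficients. Since the system starts empty, induction shows that $\E[y_{i,n}]$, and hence $\E[C_n]$, is nondecreasing in $n$. From $M_i(T_n)\le T_n$ we get $\E[T_n]\le n(s+\sum_ig_i)+\rho\E[T_n]$, so $\E[C_n]\le C$. The means are therefore bounded, and taking limits in the recursions gives
\[
\E[C_n]\to C,\qquad\E[m_{i,n}]\to C,\qquad\E[y_{i,n}]\to\frac{C-g_i}{p_i}\in[t_i/2,\,t_i].
\]
Here we used $g_i\le(1-\rho)C\le C/2$. In particular each $\Var\xi_{k,n}$ converges, and the limits add up to $2CR(C)$.

\emph{Step 3: variances.} Let $\eta_{ik}(n)$ be the value of $y_{i,n}$ in \eqref{eq:linear} when $\xi_{k,0}=1$ and all other noise terms and additive constants are zero. In this solution $y_{j,n}=q_jy_{j,n-1}+\tau_{j,n}-\tau_{j,n-1}$, with zero values for index $-1$. By induction the $y$'s are nonnegative and the $\tau$'s are nondecreasing. Also $\sum_{l\le n}m_{j,l}=\tau_{j,n}-q_jy_{j,n}\le\tau_{j,n}$. So every $\tau$ satisfies $\tau\le1+\rho\tau$, and $\eta_{ik}$ is summable.

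Denote generating functions in $n$ by a hat. Then
\[
\hat y_j=\frac{1-z}{1-q_jz}\,\hat\tau_j,\qquad
\hat\tau_{j+1}=(1+\alpha_j)\hat\tau_j+\mathbf 1\{j=k\},\qquad
\hat\tau_1=z\hat\tau_{N+1}.
\]
Solving these equations gives
\[
\hat\eta_{ik}(z)=\frac{z^{\mathbf 1\{i\le k\}}(1-z)\prod_j(1+\alpha_j(z))}{(1-q_iz)(1-z\Pi(z))},
\]
where the product is over the stations strictly between a visit to $k$ and the next visit to $i$. By continuity the formula holds on the unit circle for $z\ne1$. There the product has modulus in $[1,e^2]$, by Lemma \ref{lem:fourier}. Parseval's identity and the same lemma give, for all $k$,
\[
\sum_n\eta_{ik}(n)^2\asymp\int_0^\pi\frac{d\theta}{(p_i+\theta)^2D(\theta/C)^2}
\asymp\frac1{p_i^2}\int_0^{p_i}\frac{d\theta}{D(\theta/C)^2}=\frac{CJ_i}{p_i^2}.
\]
For the second relation, note that $D$ is increasing. The integral over $[p_i,\pi]$ is thus at most $p_i^{-1}D(p_i/C)^{-2}\le CJ_i/p_i^2$.

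By orthogonality,
\[
\Var y_{i,n}\ge\sum_k\sum_{l\le n}\eta_{ik}(n-l)^2\Var\xi_{k,l},
\]
with equality for constant glue periods. Together with Step 2 this shows that
\begin{equation}\label{eq:second}
\liminf_n\E[y_{i,n}^2]\gtrsim t_i^2(1+R(C)J_i).
\end{equation}
For constant glue periods the limit exists and has exactly this order.

\emph{Step 4: waiting times.} The orbit sizes at the times $T_n$ form a Markov chain. The empty state can be reached from every state, and the means are bounded, so the empty state is positive recurrent. The renewal-reward theorem for nonnegative rewards gives
\[
\lambda_iCW_i=\lim_n\frac1n\,\E\int_0^{T_n}Q_i(t)\,dt .
\]
Since $y_i$ grows at unit rate outside the glue periods of station $i$,
\[
\int_0^{\tau_{i,n}}(1-I_i)\,y_i\,dt=\frac12\sum_{l<n}(1-e^{-2\nu_iG_{i,l}})y_{i,l}^2+\frac12y_{i,n}^2 .
\]
Moreover $T_n\le\tau_{i,n}\le T_{n+1}$ and $p_i\le\E[1-e^{-2\nu_iG_i}]\le2p_i$. So \eqref{eq:orbit} gives $W_i\ge\frac{p_i}{2C}\liminf_n\E[y_{i,n}^2]$, and \eqref{eq:second} yields the lower bound.

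For constant glue periods the same computation bounds this part of $W_i$ from above. The remaining part is the waiting in orbit during glue periods and the waiting of glued customers. By \eqref{eq:glued}, its mean in cycle $n$ is at most $\lambda_i\E[g_iy_{i,n}+g_im_{i,n}+m_{i,n}^2]$. Since $m_{i,n}=p_iy_{i,n}+g_i$ and $g_i\le C\le t_i$, this is $\lesssim\lambda_i(Ct_i+p_i\E[y_{i,n}^2])$. The upper bound follows.
\end{proof}

\subsection{An example}

Following Everitt \cite{Everitt}, the authors of \cite{ABKKR} approximate $W_j$ by
\[
W_j^{\rm app}=(1+\rho_j)R_c+\frac{q_j}{p_j}(C-g_j),
\]
where the number $R_c$ is fixed by the pseudo conservation law. In their numerical experiments the error is at most about five percent. Theorem \ref{thm:static} shows that it can be much larger when the $p_j$ differ strongly.

\medskip\noindent{\bf Example 1.} Let $N=2$ and $\epsilon=1-\rho\le1/4$. Take constant service times with $R_0=1$, and constant switchover and glue periods with $s=g_1=g_2=\epsilon/3$, so that $C=1$. Choose the retrial rates such that $t_1=2$ and $t_2=2/\epsilon$. The formula for $R_c$ in \cite{ABKKR} gives $R_c\asymp1/\epsilon$, so $W_1^{\rm app}\asymp W_2^{\rm app}\asymp1/\epsilon$.
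\begin{itemize}
\item If $\rho_1=\rho_2$, then $D(x)\ge\epsilon+\frac18\min\{1,x/\epsilon\}$. Hence $J_1\lesssim1$ and $W_1\asymp1$.
\item If $\rho_2=\epsilon$, then $\epsilon\le D(x)\le3\epsilon$ for $x\le\epsilon/2$. Hence $J_2\asymp1/\epsilon$ and $W_2\asymp1/\epsilon^2$.
\end{itemize}
So the approximation can be too large, and also too small, by a factor of order $1/(1-\rho)$.

\subsection{The best static glue periods}

A static policy admits a fixed average fraction of each orbit, however large that orbit is. A backlog of unimportant customers therefore lengthens the cycles for everyone. This can be countered by admitting such customers more slowly, but then they wait longer themselves. The next theorem gives the outcome of this trade-off. Recall that
\[
L=1+\min\Big\{N,\ \log_2\frac1{1-\rho}\Big\}\ \ge2 .
\]

\begin{thm}\label{thm:gap}
Let $N\ge1$ and $1/2\le\rho<1$.
\begin{itemize}
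\item[(i)] For every $w\in\cP$ there are constant glue periods such that $W_i\lesssim\frac L{\log L}\,w_i$ for all $i$. In particular, for all weights there are constant glue periods with cost $\lesssim\frac L{\log L}\,\OPT$.
\item[(ii)] There is a system with $N$ stations, load $\rho$ and constant service and switchover times, and there are weights, such that every static policy has cost $\gtrsim\frac L{\log L}\,\OPT$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $C_0$ be a value of $C$ for which $w$ satisfies \eqref{eq:P1}--\eqref{eq:P3}, and write $R=R(C_0)$. The estimate of Theorem \ref{thm:static} does not involve the cyclic order, so we may number the stations such that $w_1\le\cdots\le w_N$. Put
\[
\epsilon_k=1-\sum_{j\le k}\rho_j,\qquad\mu_k=R+\sum_{j\le k}\rho_jw_j,\qquad
b(k)=\min\Big\{\Big\lfloor\log_2\frac{\mu_k}R\Big\rfloor,\ \Big\lceil\log_2\frac1{1-\rho}\Big\rceil\Big\}.
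\]
We call $b(k)$ the level of station $k$. By \eqref{eq:P3} we have $\epsilon_k\ge R/\mu_k$, and also $\epsilon_k\ge1-\rho$. Hence
\begin{equation}\label{eq:eps}
\epsilon_k\ge2^{-b(k)-1}.
\end{equation}
Let $r(k)$ be the number of distinct levels below $b(k)$ that are taken by some station. Then $r$ is nondecreasing, $r(1)=0$ and $r(k)\le L$. Put
\[
\gamma=1+\frac{\log L}{2L}\le2,\qquad u_k=\gamma^{r(k)}w_k .
\]

Start with the glue periods $g_k=w_1/(\nu_ku_k)$. By \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:simple}, $s+\sum_kg_k\le16w_1(1-\rho)$. Increase $g_1$ until equality holds. Then $C=16w_1\ge C_0$, so $R(C)\le R$. Since $w_1/u_k\le1$, we have $w_1/(2u_k)\le p_k\le w_1/u_k$ for all $k$; for $k=1$ this reads $1/2\le p_1\le1$. Therefore
\[
16u_k\le t_k\le32u_k .
\]

Fix $i$. For $0<x\le1/u_i$, let $k=k(x)\ge i$ be the largest index with $xu_k\le1$. Since $t_j\ge u_j$,
\begin{equation}\label{eq:Dlower}
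2D(x)\ge\epsilon_k+x\sum_{j\le k}\rho_ju_j .
\end{equation}
We split the integral $RJ_i$ according to the level $b$ of $k(x)$. Write $r$ for the corresponding value of $r(k(x))$.

If $b=0$, then $r=0$ and $D(x)\ge1/4$. Since $x\le1/R$ by \eqref{eq:simple}, this part is at most $16$.

If $b\ge1$, then $\mu_k\ge2^bR$. On the other hand, $R\le2^{b-1}R$, and $\mu_j\le2^{b-1}R$ for every station $j$ of level at most $b-2$. So the stations $j\le k$ of level $b-1$ or $b$ have $\sum\rho_jw_j\ge2^{b-1}R$. Each of them has $u_j\ge\gamma^rw_j/2$. By \eqref{eq:eps} and \eqref{eq:Dlower}, this part of $RJ_i$ is at most
\[
4R\int_0^\infty\frac{dx}{(2^{-b-1}+x\,2^{b-2}\gamma^rR)^2}=32\gamma^{-r}.
\]

Different levels have different values of $r\ge r(i)$. Hence $RJ_i\le64\gamma^{-r(i)}/(\gamma-1)$, and Theorem \ref{thm:static} gives
\[
W_i\lesssim w_i\Big(\gamma^L+\frac1{\gamma-1}\Big)\le w_i\Big(\sqrt L+\frac{2L}{\log L}\Big)\lesssim\frac L{\log L}\,w_i .
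\]
The statement about the cost now follows from Theorem \ref{thm:nec}.

\medskip
(ii) Static policies are blind, so there is nothing to prove if $L<4$. Otherwise put $m=\min\{N,\lfloor\log_2\frac1{1-\rho}\rfloor\}-1$, so that $L/4\le m\le L$. Take $\rho_j=2^{-j}$ for $j\le m$, and divide the remaining load, which is positive, equally among the other stations. For all $j$ take
\[
B_j=2/\rho,\qquad S_j=(1-\rho)/N,\qquad\nu_j\ge2N/(1-\rho).
\]
Then $R(\cdot)\equiv1$ and $s=1-\rho$. Let $v$ be the vector $v^\omega$ for the ordering $1,\ldots,N$, so that $v_j=4^j/2$ for $j\le m$. By \eqref{eq:greedy} and $v_j\ge1$, this vector satisfies \eqref{eq:P1}--\eqref{eq:P3} with $C=2$. Take $c_j=1/v_j$ for $j\le m$, and $c_j=1/(Nv_j)$ for $j>m$. Theorem \ref{thm:clock} gives
\begin{equation}\label{eq:optupper}
\OPT\le60(m+1).
\end{equation}

Now consider any static policy. For $j\le m$ define
\[
f_j=\frac{t_j}{4^j},\qquad F_j=\sum_{k\le j}2^{k-j}f_k,\qquad
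\bar t_j=4^jF_j,\qquad Z_j=1+\sum_{k=j}^m\frac1{F_k},
\]
and put $Z_{m+1}=1$. Then $\bar t_j\ge t_j$ and $\bar t_{j+1}\ge2\bar t_j$. For every $j\le m$,
\[
D(x)\le2^{-j}+x\sum_{k\le j}2^{-k}t_k=2^{-j}(1+x\bar t_j).
\]
For $i\le j\le m$, the intervals $(1/(2\bar t_j),1/\bar t_j]$ are disjoint and lie in $(0,1/t_i]$. The $j$th of them contributes at least $4^j/(8\bar t_j)=1/(8F_j)$ to $J_i$. So Theorem \ref{thm:static} gives
\[
\sum_ic_iW_i\gtrsim\Xi,\qquad\text{where}\quad\Xi=\sum_{i\le m}f_iZ_i .
\]
Since $Z_j$ is decreasing, we have
\[
\sum_{j\le m}F_jZ_j\le\sum_{k\le j\le m}2^{k-j}f_kZ_k\le2\Xi,\qquad
\sum_{j\le m}\frac1{F_jZ_j}=\sum_{j\le m}\frac{Z_j-Z_{j+1}}{Z_j}\le\log Z_1 .
\]
Further, $t_1\ge C\ge s/(1-\rho)=1$, so $f_1\ge1/4$ and $Z_1\le4\Xi$. The Cauchy--Schwarz inequality now gives
\[
m^2\le2\Xi\log(4\Xi).
\]
Distinguishing the cases $\Xi\le m^2$ and $\Xi>m^2$, we conclude that $\Xi\ge m^2/(4\log(2m))$. Comparison with \eqref{eq:optupper} completes the proof.
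\end{proof}

The retrial rates in part (ii) may be arbitrarily large. The loss is therefore not caused by slow retrials.

\section{Suggestions for further research}\label{sec:further}

For loads of at least one half, we have determined up to a constant factor what blind control of glue periods can achieve, and the order of the worst-case loss of static glue periods. Several questions remain.

We have not tried to optimize the constants. In particular, Theorem \ref{thm:gap}(ii) is a statement about growth in $L$, and does not show that our clock policy beats well-tuned constant glue periods in a small system. A numerical comparison would be useful. Light traffic is not covered either. There a single glue period may fill almost the whole cycle, so that \eqref{eq:P1} has to be replaced.

Our lower bound for static policies uses that the glue periods of a station are identically distributed. We do not know whether it extends to all schedules that are fixed in advance, such as periodic tables in which some glue periods are skipped.

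Finally, the delay in a fiber loop need not be exponential. For other retrial time distributions, the single number $y_i(t)$ no longer summarizes what is known about orbit $i$, and the right analogue of \eqref{eq:P2} is open.

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:fourier}}

Fix $j$, and write $p=p_j$, $q=q_j$ and $\beta=p(1-z)/(1-qz)$, so that $\alpha_j=\rho_j\beta$. We have
\[
|1-qz|^2=p^2+2q(1-\cos\theta)\le p^2+\theta^2 .
\]
Also $|1-qz|\ge p$, and so $|1-z|\le|1-qz|+p\le2|1-qz|$. Since $2\theta/\pi\le|1-z|\le\theta$, it follows that $|1-qz|\asymp p+\theta$ and $|\beta|\le\min\{\theta,2\}$. A direct computation gives
\[
\operatorname{Re}\beta=\frac{p(1+q)(1-\cos\theta)}{|1-qz|^2}\ge0,\qquad
\operatorname{Im}\beta=-\frac{p^2\sin\theta}{|1-qz|^2}\le0 .
\]
This proves all statements except the last one.

Using principal logarithms, write $z\Pi(z)=e^{u+\mathrm i\varphi}$, where
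\[
u+\mathrm i\varphi=\mathrm i\theta+\sum_j\log(1+\alpha_j).
\]
Since $\log(1+x)\ge x/2$ on $[0,2]$, we have $\frac12\sum_j\operatorname{Re}\alpha_j\le u\le2$. Since $0\le-\arg(1+\alpha_j)\le|\operatorname{Im}\alpha_j|$ and $\sin\theta\le\theta$, we have
\[
\theta\ge\varphi\ge\theta-\sum_j\frac{\rho_jp_j^2\,\theta}{|1-q_jz|^2}
=\theta(1-\rho)+\sum_j\rho_j\frac{2q_j\theta(1-\cos\theta)}{|1-q_jz|^2}>0 .
\]
So $u+\mathrm i\varphi$ lies in the rectangle $[0,2]\times[0,\pi]$. On this rectangle the function $(e^\chi-1)/\chi$ is continuous and has no zero. Hence $|1-z\Pi(z)|\asymp|u+\mathrm i\varphi|$, and it remains to compare $|u+\mathrm i\varphi|$ with
\[
\theta D(\theta/C)=\theta(1-\rho)+\sum_j\rho_j\frac{\theta^2}{p_j+\theta}.
\]

For the lower bound, the inequalities above give
\[
u+\varphi\ge\theta(1-\rho)+\sum_j\rho_j\frac{(1-\cos\theta)(p_j/2+2q_j\theta)}{|1-q_jz|^2}.
\]
Here $1-\cos\theta\gtrsim\theta^2$. Also $p_j/2+2q_j\theta\gtrsim p_j+\theta$, because $\theta\le q_j\theta+\pi p_j$. Thus $|u+\mathrm i\varphi|\gtrsim\theta D(\theta/C)$.

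For the upper bound, note that $\beta=(1-z)-q(1-z)^2/(1-qz)$ and $|1-z+\mathrm i\theta|\le\theta^2/2$. Since $p+\theta\le1+\pi$, this gives $|\beta+\mathrm i\theta|\lesssim\theta^2/(p+\theta)$. Because $\operatorname{Re}\alpha_j\ge0$, we also have $|\log(1+\alpha_j)-\alpha_j|\le|\alpha_j|^2/2\le\rho_j\theta^2/2$. Therefore
\[
|u+\mathrm i\varphi|\le\theta(1-\rho)+\sum_j\big|\mathrm i\theta\rho_j+\log(1+\alpha_j)\big|\lesssim\theta D(\theta/C).
\]
This proves the lemma. \qed

\end{document}
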